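\documentclass[11pt,oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\X}{\bar X}
\newcommand{\Id}{\mathrm{Id}}
\title{Identification of the drift by mean squared residuals in stochastic differential equations driven by fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

Let $X$ be the $\R^m$-valued solution of the stochastic differential equation
\begin{equation}\label{SDE}
X_t=x_0+\int_0^t b(X_s,\theta_0)ds+\sigma B_t,\qquad t\in[0,T].
\end{equation}
Here $B$ is an $m$-dimensional fractional Brownian motion with Hurst index $H\in(0,1)$, $\sigma$ is an invertible matrix, and the unknown parameter $\theta_0$ lies in a bounded open convex set $\Theta\subset\R^d$. We write $\X$ for the stationary solution.

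Neuenkirch and Tindel \cite{NT} estimate $\theta_0$ from observations with a small step $h$. They choose $\theta$ so that the squared Euler residuals have average $|\sigma|^2h^{2H}$, like the squared increments of the noise. For $H>1/2$, a gradient drift and a suitable step, the discrepancy divided by $h^2$ tends to
\begin{equation}\label{old}
E|b(\X_0,\theta)|^2-E|b(\X_0,\theta_0)|^2 .
\end{equation}
They obtain consistency by assuming that \eqref{old} vanishes only at $\theta_0$, and they leave open whether the method can be adapted to $H<1/2$. Under the same assumption, Shimizu and Nakajima \cite{SN} give limit distributions for $m=1$, at rates slower than $\sqrt T$. The assumption is severe when $d\ge2$. If $b$ is linear in $\theta$, then \eqref{old} vanishes on an ellipsoid through $\theta_0$. Moreover, the matrix required to be positive definite in \cite{SN} has rank at most one.

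We ask whether this loss of information is inherent in mean squares, or comes from using a single lag. \emph{Can a wrong drift produce residuals with the correct mean square at every lag?} For Brownian motion it can, even among smooth, nonlinear, contractive drifts on the line. We prove that the answer changes for every $H\ne1/2$. Unless some linear image of $X$ solves a linear equation by itself, the true drift is the only vector field with this property. The statement is nonparametric and needs no gradient structure.

As a consequence, a version of the estimator that uses all lags is strongly consistent for every $H\neq1/2$ and every $d$. The assumption on \eqref{old} is replaced by the condition that different parameters give different drifts. We also obtain a convergence rate without any nondegeneracy condition on the stationary law, and asymptotic normality at the rate $\sqrt T$ under such a condition.

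The closest later work is that of Amorino {\it et al.} \cite{APS}. They adapt the one-lag contrast to particle systems with $H>1/4$ and a scalar parameter, and assume the analogous identifiability condition. The estimators of Panloup {\it et al.} \cite{PTV} and of Haress and Richard \cite{HR} cover all $H$. Those papers assume that a stationary law determines the parameter, and verify this for Ornstein--Uhlenbeck processes and small perturbations of them. For likelihood-based methods see Tudor and Viens \cite{TV}, Chiba \cite{Chiba} and Liu {\it et al.} \cite{LNT}, and for least squares with Skorokhod integrals see Hu {\it et al.} \cite{HNZ}. We do not claim that our estimator is efficient.

The proof compares Wiener chaoses at low frequency. The first chaos of the residual has spectral density $|\xi|^{1-2H}$ times an even analytic function. We show that the higher chaoses can never have a spectral density of this form, so they cannot compensate for an error in the first. Two known observations lie behind the argument. Nonlinear functions of Gaussian sequences create a white-noise component (Breuer and Major \cite{BM}, Dittmann and Granger \cite{DG}). Linear fractional models have a variance function exceptionally close to a power, and added noise destroys this closeness (Veitch {\it et al.} \cite{VGG}). Our main step is to determine exactly when the white-noise component is absent, and to iterate that criterion.

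\section{Main results}

\begin{notation}
We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms. The class $C^1_p$ consists of the $C^1$ maps $\R^m\to\R^m$ whose derivative has polynomial growth. The symbol $\lesssim$ hides a constant independent of $n$ and of the time variables. For a path $Y$, put
\[
\Delta^1_tY_s=Y_{s+t}-Y_s,\qquad \Delta^2_tY_s=Y_{s+2t}-2Y_{s+t}+Y_s .
\]
\end{notation}

We begin with a single drift $b=b(\cdot,\theta_0)$.

\begin{assumption}\label{A1}
We have $b\in C^1_p$, and there is $c>0$ such that $\langle b(x)-b(y),x-y\rangle\le-c|x-y|^2$ for all $x,y\in\R^m$.
\end{assumption}

The residual of a candidate drift $g\in C^1_p$ is
\[
R^g_t=\X_t-\X_0-\int_0^tg(\X_s)ds .
\]
Since $R^b=\sigma B$, the true drift solves
\begin{equation}\label{Z}
E|R^g_t|^2=|\sigma|^2t^{2H}\qquad\text{for all }t>0 .
\end{equation}
For every $g$, the ratio of the two sides tends to one as $t\to0$. Thus \eqref{Z} says only that the mean squared residual is a power function of the lag.

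We say that $b$ has an \emph{affine factor} if $Pb(x)-APx$ is constant for some $r\times m$ matrix $P$ of rank $r\ge1$ and some $r\times r$ matrix $A$. For $m=1$ this means that $b$ is affine.

\begin{theo}\label{rigid}
Let $H\ne1/2$, let Assumption \ref{A1} hold, and consider \eqref{Z} as an equation for $g\in C^1_p$.
\begin{enumerate}
\item[(i)] The solution $g=b$ is unique if and only if $b$ has no affine factor. In all cases, every solution differs from $b$ by an affine map.
\item[(ii)] Let $m=1$. If $b$ is affine, the solutions are $b$ and $-b$. For any $b$ and any $g\ne\pm b$,
\[
\liminf_{t\to\infty}\ t^{-\min\{1,2H\}}\left|E|R_t^g|^2-\sigma^2t^{2H}\right|>0 .
\]
\end{enumerate}
\end{theo}

On the line, therefore, a wrong contractive drift is detected at every sufficiently large lag. The Brownian case is a true exception.

\begin{prop}\label{brown}
Let $H=1/2$ and $m=\sigma=1$. There are a smooth non-affine $b$ and a smooth $g\ne b$, both satisfying Assumption \ref{A1}, for which \eqref{Z} holds.
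\end{prop}

We turn to estimation, with $H$ and $\sigma$ known. Put $t_k=kh_n$ and $T_n=nh_n$, and suppose that $X_{t_0},\dots,X_{t_n}$ are observed. Fix $q\in\{1,2\}$. Second differences, as in Istas and Lang \cite{IL}, serve to remove the threshold $H=3/4$. Let
\[
R^n_{t_k}(\theta)=X_{t_k}-X_0-h_n\sum_{i=1}^kb(X_{t_{i-1}},\theta),\qquad
v_q(t)=(4-4^H)^{q-1}|\sigma|^2t^{2H},
\]
so that $v_q(t)=E|\sigma\Delta^q_tB_0|^2$. For $j\ge1$ and $t\in(t_{j-1},t_j]$, set
\[
Q_n(\theta,t)=\frac1n\sum_{k=0}^{n-qj}\left(|\Delta^q_{t_j}R^n_{t_k}(\theta)|^2-v_q(t_j)\right),
\]
where an empty sum is zero. For $q=j=1$ this is $h_n^2$ times the contrast of \cite{NT,SN}. Our estimator is any measurable choice of
\[
\theta_n\in\arg\min_{\theta\in\bar\Theta}\int_0^\infty Q_n(\theta,t)^2e^{-t}dt .
\]
The integral is a finite weighted sum over the lags.

\begin{assumption}\label{A2}
For $i=0,1,2$, the derivatives $\nabla_\theta^ib$ and $\partial_x\nabla_\theta^ib$ are continuous on $\R^m\times\bar\Theta$ and bounded by $C(1+|x|^N)$ for some $C,N$. Each $b(\cdot,\theta)$, $\theta\in\bar\Theta$, satisfies Assumption \ref{A1}. If $m\ge2$, then $b(\cdot,\theta_0)$ has no affine factor.
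\end{assumption}

\begin{assumption}\label{A3}
The step is $h_n=\kappa n^{-\alpha}$, where $\kappa>0$ and $\alpha\in(0,1)$.
\end{assumption}

Second differences do not see an additive constant in the drift. We therefore call a function of $x$ \emph{trivial} if it is zero, when $q=1$, or constant, when $q=2$.

\begin{assumption}\label{A4}
For $\theta\in\bar\Theta$, the function $b(\cdot,\theta)-b(\cdot,\theta_0)$ is trivial only if $\theta=\theta_0$.
\end{assumption}

\begin{theo}\label{cons}
If $H\ne1/2$ and Assumptions \ref{A2}--\ref{A4} hold, then $\theta_n\to\theta_0$ almost surely.
\end{theo}

To describe the fluctuations, let $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$, and let $\phi_{q,t}(\xi)=|1-e^{it\xi}|^{2q}/\xi^2$, extended continuously to $\xi=0$. Define
\begin{align*}
G_i(t)&=-2E\Big\langle\sigma\Delta^q_tB_0,\ \Delta_t^q\Big(\int_0^\cdot\partial_{\theta_i}b(\X_s,\theta_0)ds\Big)_0\Big\rangle,\qquad i=1,\dots,d,\\
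\mathcal C(t,t')&=4\pi c_H^2|\sigma^\top\sigma|^2\int_\R\phi_{q,t}(\xi)\phi_{q,t'}(\xi)|\xi|^{2-4H}d\xi,\\
I(\theta_0)&=\int_0^\infty G(t)G(t)^\top e^{-t}dt,\qquad
\Sigma=\int_0^\infty\!\!\int_0^\infty G(t)G(t')^\top\mathcal C(t,t')e^{-t-t'}dt\,dt' .
\end{align*}

\begin{theo}\label{main}
Under the assumptions of Theorem \ref{cons}, let $\alpha>1/(1+2H)$. If $q=1$, suppose also that $H<3/4$.
\begin{enumerate}
\item[(i)] If $\sum_iz_i\partial_{\theta_i}b(\cdot,\theta_0)$ is trivial only for $z=0$, then
\[
\theta_n-\theta_0=O_p\big(T_n^{-\min\{1/4,\,1-H\}}\big).
\]
\item[(ii)] If $I(\theta_0)$ is positive definite, then
\[
\sqrt{T_n}(\theta_n-\theta_0)\xrightarrow{d}N\big(0,\ I(\theta_0)^{-1}\Sigma\, I(\theta_0)^{-1}\big).
\]
\end{enumerate}
\end{theo}

We do not claim that the rate in (i) is sharp. In the following example \eqref{old} vanishes on an arc of an ellipse, so the results of \cite{NT,SN} do not apply.

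\begin{prop}\label{example}
Let $m=1$, $b(x,\theta)=-\theta_1x-\theta_2x^3$ and $\bar\Theta\subset(0,\infty)^2$. Then Assumptions \ref{A2} and \ref{A4} hold, and $I(\theta_0)$ is positive definite, for every $\theta_0\in\Theta$.
\end{prop}

\section{Ergodic properties}

We take $B$ to be the canonical two-sided fractional Brownian motion, with shifts $\tau_t\omega=\omega(t+\cdot)-\omega(t)$. Put
\[
\hat\varphi(\xi)=\int_\R e^{i\xi s}\varphi(s)ds,\qquad \mu_H(d\xi)=c_H|\xi|^{1-2H}d\xi .
\]
Let $\HH$ be the completion of the real, row-vector-valued Schwartz functions under the norm $\|\varphi\|_\HH=\|\hat\varphi\|_{L^2(\mu_H)}$. It contains all integrable functions of bounded variation, and $W(\varphi)=\int\varphi\,dB$ is isonormal on $\HH$. Matrix-valued kernels are treated row by row. Since $\mu_H$ has a density, the shift is mixing.

We use the Malliavin derivative $D$, its adjoint $\delta$ and the multiple integrals $I_k$ as in \cite{NP}. The projection of $F$ onto the chaoses of order at least two is denoted by $F^\perp$. For $F\in\mathbb D^{1,2}$,
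\begin{equation}\label{chaos}
F=EF+W(E[DF])+F^\perp,\qquad E|F^\perp|^2\le E\|DF-E[DF]\|_\HH^2 .
\end{equation}

Let $\mathcal S_0$ be the space of Schwartz functions whose Fourier transform has compact support in $\R\setminus\{0\}$. It is dense in $\HH$. It is also uniformly dense in the continuous functions vanishing at infinity, because a finite measure whose Fourier transform vanishes off the origin is zero. The relation $\widehat{K\chi}=2\pi c_H|\xi|^{1-2H}\hat\chi$ defines a bijection $K$ of $\mathcal S_0$, and
\[
\langle\varphi,\chi\rangle_\HH=\int_\R\varphi(s)\,K\chi(s)^\top ds
\]
for integrable $\varphi\in\HH$ and $\chi\in\mathcal S_0$.

Assumption \ref{A1} is in force from now on. The following facts are taken from Garrido-Atienza {\it et al.} \cite{GKN}; see also \cite[Section 2.1]{NT}.

\begin{prop}\label{stat}
For every $H\in(0,1)$ there is a stationary solution $\X_t=\X_0\circ\tau_t$, $t\in\R$, with moments of all orders. It satisfies $|X_t-\X_t|\le e^{-ct}|x_0-\X_0|$ for $t\ge0$, and $\|\X_t-\X_s\|_{L^p}\lesssim|t-s|^H$ for every $p\ge1$.
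\end{prop}

We shall need the construction. Let $e_t(s)=e^{s-t}1_{\{s\le t\}}\Id$ and $U_t=W(e_t)$, so that $dU=-Udt+dB$. Almost surely $U$ has polynomial growth. Then $\X=Y+\sigma U$, where $Y$ is the unique solution of polynomial growth of $Y'=b(Y+\sigma U)+\sigma U$. It obeys
\begin{equation}\label{Y}
|Y_t|\le\int_{-\infty}^te^{-c(t-s)}|b(\sigma U_s)+\sigma U_s|ds .
\end{equation}
Define $J_{t,s}$ by $\partial_tJ_{t,s}=\partial_xb(\X_t)J_{t,s}$ and $J_{s,s}=\Id$. Then $\partial_sJ_{t,s}=-J_{t,s}\partial_xb(\X_s)$, and $|J_{t,s}|\lesssim e^{-c(t-s)}$ for $s\le t$.

\begin{lemm}\label{deriv}
For $f\in C^1_p$, the variable $f(\X_t)$ belongs to every $\mathbb D^{1,p}$, and
\[
D_sf(\X_t)=\partial_xf(\X_t)J_{t,s}\,\sigma1_{\{s\le t\}} .
\]
Moreover, the law of $\X_0$ has support $\R^m$.
\end{lemm}

\begin{proof}
A Cameron--Martin shift by $\varepsilon\varphi$, with $\varphi\in\HH$, adds $\varepsilon\eta$ to $U$, where $\eta_t=\langle e_t,\varphi\rangle_\HH$ is bounded and continuous. Mark the shifted processes by $\varepsilon$. Then $Z=(Y^\varepsilon-Y)/\varepsilon$ solves
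\[
Z'=A^\varepsilon Z+(\Id+A^\varepsilon)\sigma\eta,\qquad A^\varepsilon_t=\int_0^1\partial_xb\big(\X_t+r(\X^\varepsilon_t-\X_t)\big)dr .
\]
We have $\langle A_t^\varepsilon z,z\rangle\le-c|z|^2$, and by \eqref{Y} the matrix $A^\varepsilon_t$ grows polynomially in $t$, locally uniformly in $\varepsilon$. Variation of constants and dominated convergence show that $\X_t$ is $C^1$ along every Cameron--Martin line, with gradient
\begin{equation}\label{DU}
D\X_t=\sigma e_t+\int_{-\infty}^tJ_{t,r}\big(\Id+\partial_xb(\X_r)\big)\sigma e_r\,dr .
\end{equation}
Its norm has all moments, so $\X_t\in\mathbb D^{1,p}$ by the characterization of this space through directional derivatives \cite{Sugita}. Since
\[
\partial_r(J_{t,r}e^{s-r})=-J_{t,r}\big(\Id+\partial_xb(\X_r)\big)e^{s-r},
\]
the value of \eqref{DU} at $s\le t$ is $J_{t,s}\sigma$. The chain rule gives the first claim.

For continuous $\zeta$ vanishing at infinity, let $\X^\zeta$ be the solution of polynomial growth with $dB$ replaced by $dB+\zeta dt$. Contraction gives $|\X_0^\zeta-\X_0^{\tilde\zeta}|\lesssim\|\zeta-\tilde\zeta\|_\infty$. If $\zeta^\top\in\mathcal S_0=K\mathcal S_0$, the replacement is a Cameron--Martin shift, so $\X^\zeta_0$ lies in the support of $\X_0$ almost surely. By density and separability, almost surely this holds for all $\zeta$ at once. Fix such a path and a point $x\in\R^m$. Take $y\in C_c^\infty(\R;\R^m)$ with $y_0=x-\X_0$, and put $\sigma\zeta=y'+b(\X)-b(\X+y)$. Then $\X^\zeta=\X+y$, so $x$ is in the support.
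\end{proof}

For $f\in C^1_p$, write $F^f_t=\int_0^tf(\X_s)ds$. The next estimate is needed only for Theorem \ref{main}(i).

\begin{lemm}\label{var}
Let $H\neq1/2$, $f\in C^1_p$ and $\Phi_t=\langle\sigma\Delta^q_tB_0,\Delta^q_tF^f_0\rangle$. For $T\ge1$,
\[
\mathrm{Var}\Big(\frac1T\int_0^T\Phi_t\circ\tau_s\,ds\Big)\lesssim(1+t)^8\,T^{-\min\{1,2-2H\}} .
\]
\end{lemm}

\begin{proof}
By \eqref{DU} and the identity $B_t=U_t-U_0+\int_0^tU_rdr$, we can write $D\Phi_t=\int\lambda(dr)e_r$. Here $\lambda$ is a random vector measure with
\[
\Big\|\int(1+|r|)^2|\lambda|(dr)\Big\|_{L^2}\lesssim(1+t)^4 .
\]
The covariance of $U$ at lag $s$ is $O((1+|s|)^{2H-2})$ by \cite{CKM}. Hence
\[
|\langle e_r,e_{r'+s}\rangle_\HH|\lesssim(1+|s|)^{2H-2}(1+|r|)^2(1+|r'|)^2 .
\]
With $B'$ an independent copy of $B$, Mehler's formula gives
\[
\mathrm{Cov}(F_1,F_2)=\int_0^1E\big\langle DF_1(B),(DF_2)(aB+\sqrt{1-a^2}B')\big\rangle_\HH\, da .
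\]
By the Cauchy--Schwarz inequality, $|\mathrm{Cov}(\Phi_t,\Phi_t\circ\tau_s)|\lesssim(1+t)^8(1+|s|)^{2H-2}$. Integrating in $s$ proves the lemma.
\end{proof}

\section{Proofs}

For $f\in C^1_p$, let $\bar f=Ef(\X_0)$ and $k_f(s)=E[D_sf(\X_0)]$. The kernel $k_f$ vanishes for $s>0$ and decays exponentially. Thus $\hat k_f$ is bounded and real analytic, and $\hat k_f(-\xi)$ is the complex conjugate of $\hat k_f(\xi)$. Let $\nu_f$ be the finite even measure defined by
\[
E\langle f(\X_t)^\perp,f(\X_0)^\perp\rangle=\int e^{it\xi}\nu_f(d\xi).
\]
By mixing, $\nu_f(\{0\})=0$. From \eqref{chaos} and the orthogonality of the chaoses we obtain
\begin{equation}\label{spec}
\begin{aligned}
S_f(t)&:=E|(F^f_t)^\perp|^2=\int\phi_{1,t}\,d\nu_f,\\
\Lambda_qf(t)&:=2E\langle\sigma\Delta^q_tB_0,\Delta^q_tF^f_0\rangle=2\int\phi_{q,t}\,\mathrm{Re}\,\mathrm{tr}(\sigma^\top\hat k_f)\,d\mu_H,\\
\Pi_qf(t)&:=E|\Delta^q_tF^f_0|^2=|\bar f|^2\phi_{q,t}(0)+\int\phi_{q,t}|\hat k_f|^2d\mu_H+\int\phi_{q,t}\,d\nu_f .
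\end{aligned}
\end{equation}
If $u=b-g$, then $R^g=\sigma B+F^u$, and so
\begin{equation}\label{disc}
E|\Delta^q_tR^g_0|^2-v_q(t)=\Lambda_qu(t)+\Pi_qu(t).
\end{equation}

The first lemma identifies the observables whose nonlinear part has no white-noise component. It is in the spirit of the classical principle that only coboundaries have zero asymptotic variance.

\begin{lemm}\label{lower}
If $f\in C^1_p$ and $\liminf_{t\to\infty}S_f(t)/t=0$, then $f-Mb$ is constant for some $m\times m$ matrix $M$.
\end{lemm}

\begin{proof}
Consider the matrix-valued process
\[
V_s=\int_s^\infty\partial_xf(\X_t)J_{t,s}\,dt=V_0\circ\tau_s .
\]
It is square integrable and has $C^1$ paths, with
\begin{equation}\label{adj}
V_s'=-\partial_xf(\X_s)-V_s\,\partial_xb(\X_s).
\end{equation}
We show that $V_0$ is deterministic.

Fix $k\ge1$ and $\varphi,\chi\in\mathcal S_0$. Put $\Psi=I_k(\varphi^{\otimes k})$ and $\Xi=\delta(\Psi\chi)$, which lies in the chaos of order $k+1\ge2$. The covariance $r\mapsto E[\Xi\,(\Xi\circ\tau_r)]$ is a sum of products of Schwartz functions. Therefore $\Xi_T:=\int_0^T\Xi\circ\tau_r\,dr$ satisfies $E\,\Xi_T^2\lesssim T$. By duality and Lemma \ref{deriv},
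\[
\gamma(t):=E[f(\X_t)\Xi]=\int_{-\infty}^tE\big[\Psi\,\partial_xf(\X_t)J_{t,s}\big]\sigma\,K\chi(s)^\top ds .
\]
The integrand is bounded by a multiple of $e^{-c(t-s)}|K\chi(s)|$. Hence $\gamma$ is integrable, and Fubini's theorem gives
\[
\frac1TE\big[(F^f_T)^\perp\,\Xi_T\big]=\frac1T\int_0^T\!\!\int_0^T\gamma(t-r)\,dt\,dr\ \longrightarrow\ \int_\R\gamma(t)dt=\int_\R E[\Psi V_s]\,\sigma\,K\chi(s)^\top ds .
\]
The left side is bounded by a multiple of $(S_f(T)/T)^{1/2}$, so the limit is zero.

Since $\sigma$ is invertible and $K\mathcal S_0=\mathcal S_0$, the bounded continuous function $s\mapsto E[\Psi V_s]$ annihilates $\mathcal S_0$. Its Fourier transform is then supported at the origin, so the function is constant. By mixing it tends to $E[\Psi]E[V_0]=0$ at infinity. Thus $E[\Psi V_0]=0$. The variables $\Psi$ are total in the orthogonal complement of the constants, so $V_0$ is a deterministic matrix $-M$.

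Now \eqref{adj} gives $\partial_xf(\X_0)=M\partial_xb(\X_0)$ almost surely. As $\X_0$ has full support, $\partial_xf=M\partial_xb$ everywhere.
\end{proof}

\begin{lemm}\label{upper}
If $H>1/2$ and $f\in C^1_p$, then $S_f(t)=o(t^{2H})$ as $t\to\infty$.
\end{lemm}

\begin{proof}
For $a\ge0$, the process $Z^a_s=\partial_xf(\X_{s+a})J_{s+a,s}\sigma$ is stationary in $s$. Let $\rho_a$ be the sum of the autocovariances of its entries. Then $|\rho_a|\lesssim e^{-2ca}$, and $\rho_a(s)\to0$ as $|s|\to\infty$ by mixing. We have
\[
D_sF^f_t=\int_0^\infty1_{[0,t]}(s+a)Z^a_s\,da .
\]
For $H>1/2$, the inner product of $\HH$ has the kernel $H(2H-1)|s-s'|^{2H-2}$. By \eqref{chaos} and Minkowski's inequality,
\[
t^{-H}S_f(t)^{1/2}\lesssim\int_0^\infty\Big(\int_0^1\!\!\int_0^1|\rho_a(t(s-s'))|\,|s-s'|^{2H-2}ds\,ds'\Big)^{1/2}da .
\]
The right side tends to zero by dominated convergence.
\end{proof}

\begin{lemm}\label{unique}
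Let $\varrho$ be an even signed Radon measure with $\int(1+\xi^2)^{-1}d|\varrho|<\infty$. Suppose that $\int\phi_{q,t}\,d\varrho=0$ for all $t>0$. Then $\varrho$ vanishes off the origin, and $\varrho=0$ if $q=1$.
\end{lemm}

\begin{proof}
For $q=1$, the Laplace transform in $t$ gives $\int(\lambda^2+\xi^2)^{-1}d\varrho=0$ for all $\lambda>0$. Injectivity of the Stieltjes transform gives $\varrho=0$. For $q=2$, the identity $\phi_{2,t}=4\phi_{1,t}-\phi_{1,2t}$ and dominated convergence give
\[
\int\phi_{1,t}\,d\varrho=4^{-k}\int\phi_{1,2^kt}\,d\varrho\ \longrightarrow\ t^2\varrho(\{0\})\qquad(k\to\infty).
\]
The first case now applies to $\varrho$ with its atom at the origin removed.
\end{proof}

The next proposition is the central step. We allow two different functions because Theorem \ref{main}(i) requires it.

\begin{prop}\label{key}
Let $H\ne1/2$ and $f_1,f_2\in C^1_p$, and suppose that $\Pi_qf_1+\Lambda_qf_2=0$ on $(0,\infty)$. Then
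\[
\psi:=|\hat k_{f_1}|^2+2\,\mathrm{Re}\,\mathrm{tr}(\sigma^\top\hat k_{f_2})
\]
vanishes identically, and $f_1$ is affine. If $b$ has no affine factor, then $f_1$ is constant. If $q=1$, then $\bar f_1=0$.
\end{prop}

\begin{proof}
By \eqref{spec} and Lemma \ref{unique}, we have $\nu_{f_1}=-\psi\mu_H$, and also $\bar f_1=0$ if $q=1$.

Suppose that $\psi\not\equiv0$. Say that $f\in C^1_p$ has \emph{exponent} $\beta$ if $\nu_f$ has a density equivalent to $C|\xi|^\beta$ as $\xi\to0$, for some $C>0$. Since $\psi$ is even and analytic, $f_1$ has exponent $2j+1-2H$ for some integer $j\ge0$.

We claim that if some $f$ has exponent $\beta>0$, then another function has exponent $\beta-2$. The kernel $\phi_{1,t}/t$ has integral $2\pi$ and is at most $4/(t\xi^2)$, so $S_f(t)=o(t)$. By Lemma \ref{lower}, $f-Mb$ is constant for some $M$. The equation for $\X$ reads $F^b_t=\X_t-\X_0-\sigma B_t$, whence
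\[
(F^f_t)^\perp=(M\X_t)^\perp-(M\X_0)^\perp .
\]
With $\tilde f(x)=Mx$, this gives $\int\phi_{1,t}\,d\nu_f=\int\phi_{1,t}\,\xi^2d\nu_{\tilde f}$ for all $t$. By Lemma \ref{unique}, $\nu_f=\xi^2\nu_{\tilde f}$. Since $\nu_{\tilde f}$ has no atom at the origin, $\tilde f$ has exponent $\beta-2$, as claimed.

Apply the claim until the exponent is negative. If $H<1/2$, we reach a function $f$ with exponent $-1-2H$, which is impossible because $\nu_f$ is finite. If $H>1/2$, we reach a function $f$ with exponent $1-2H$. For large $t$ it satisfies
\[
t^{2H}\lesssim t^2\nu_f([-1/t,1/t])\lesssim S_f(t),
\]
contrary to Lemma \ref{upper}. Hence $\psi\equiv0$ and $\nu_{f_1}=0$.

It follows that $f_1(\X_0)^\perp=0$, so $Df_1(\X_0)$ is deterministic. By Lemma \ref{deriv} and continuity, there is a deterministic function $N$ such that, almost surely,
\[
\partial_xf_1(\X_0)J_{0,-a}=N(a)\qquad\text{for all }a\ge0 .
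\]
Taking $a=0$ and using the full support gives $\partial_xf_1\equiv N(0)$, so $f_1$ is affine. Differentiating in $a$ gives $N'(a)=N(a)\partial_xb(\X_{-a})$. By the full support again,
\[
N(a)\,\partial_xb(x)=N'(a)\qquad\text{for all }a\ge0,\ x\in\R^m .
\]
Let $\mathcal V$ be the span of the rows of all the matrices $N(a)$. It contains the rows of $N'(a)$. So for $\ell\in\mathcal V$, the row $\ell\,\partial_xb(x)$ is independent of $x$ and belongs to $\mathcal V$. If $\mathcal V\ne\{0\}$, a matrix $P$ whose rows form a basis of $\mathcal V$ satisfies $P\partial_xb\equiv AP$ for some $A$, and $b$ has an affine factor. Otherwise $N(0)=0$ and $f_1$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
(i) Let $g$ solve \eqref{Z}, and put $u=b-g$. By \eqref{disc}, Proposition \ref{key} applies with $q=1$ and $f_1=f_2=u$. So $u$ is affine with $\bar u=0$, and $u=0$ if $b$ has no affine factor.

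Conversely, let $(P,A)$ be an affine factor. We use the all-pass construction of linear systems theory; see \cite{BDT} for its role in time series. We have $PJ_{t,s}=e^{(t-s)A}P$, so $e^{tA}$ decays exponentially. Put $C=P\sigma$ and
\[
L=\Big(\int_0^\infty e^{tA}CC^\top e^{tA^\top}dt\Big)^{-1},\qquad u(x)=-\sigma C^\top LP(x-E\X_0).
\]
Then $u\ne0$ and $\bar u=0$. Also $\nu_u=0$, because $Du(\X_0)$ is deterministic. With $Z=(i\xi\Id-A)^{-1}$,
\[
\sigma+\hat k_u(\xi)=\sigma(\Id-C^\top LZC).
\]
The Lyapunov equation gives
\[
LCC^\top L=-LA-A^\top L=LZ^{-1}+(Z^*)^{-1}L .
\]
Expanding $(\Id-C^\top LZC)^*(\Id-C^\top LZC)$ with this identity yields $\Id$. Hence $|\sigma+\hat k_u|=|\sigma|$. By \eqref{spec} and \eqref{disc}, $g=b-u$ solves \eqref{Z}.

(ii) Let $m=1$. If $b$ is affine with slope $-\lambda<0$ and $u$ is affine with slope $z$, then
\begin{equation}\label{lin}
\hat k_u(\xi)=\frac{\sigma z}{\lambda+i\xi},\qquad |\sigma+\hat k_u(\xi)|^2-\sigma^2=\frac{\sigma^2z(z+2\lambda)}{\lambda^2+\xi^2}.
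\end{equation}
In this case \eqref{Z} holds exactly when $\bar u=0$ and $z\in\{0,-2\lambda\}$. Stationarity gives $\bar b=0$, so the solutions are $g=\pm b$.

Now let $b$ and $g$ be arbitrary, and put $u=b-g$ and $\psi=|\sigma+\hat k_u|^2-\sigma^2$. We have $|\psi(\xi)-\psi(0)|\lesssim\min\{\xi^2,1\}$ and $\int\phi_{1,t}\,d\mu_H=t^{2H}$. Therefore
\[
E|R^g_t|^2-\sigma^2t^{2H}=\bar u^2t^2+\psi(0)t^{2H}+S_u(t)+O(1).
\]
Suppose that the left side is $o(t^{\min\{1,2H\}})$ along a sequence tending to infinity. Since $S_u\ge0$, we get $\bar u=0$. If $H>1/2$, Lemma \ref{upper} then gives $\psi(0)=0$. In both ranges of $H$ it follows that $S_u(t)=o(t)$ along the sequence. By Lemma \ref{lower} and $\bar u=\bar b=0$, we have $u=Mb$ for a number $M$. Then
\[
R^g_t=(1-M)\sigma B_t+M(\X_t-\X_0),
\]
so $t^{-2H}E|R^g_t|^2\to(1-M)^2\sigma^2$. Hence $(1-M)^2=1$, and $g=(1-M)b=\pm b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{brown}]
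Take a nonzero $w\in C_c^\infty((1,2))$ and a small $\varepsilon>0$. Put
\[
y(x)=x+\varepsilon w(x),\qquad b=-\frac{y+y''/2}{y'} .
\]
Then $b(x)=-x$ outside $(1,2)$, and $b'\to-1$ uniformly as $\varepsilon\to0$. The stationary diffusion is reversible, and $y$ is an eigenfunction of its generator with eigenvalue $-1$. Write $b=\lambda y+r$ with $E[y(\X_0)r(\X_0)]=0$, and set $g=\lambda y-r=2\lambda y-b$. The stationary density is proportional to $\exp(2\int_0^xb)$, so $\lambda\to-1$ and $g'\to-1$ uniformly as $\varepsilon\to0$. Thus $b$ and $g$ satisfy Assumption \ref{A1} for small $\varepsilon$.

If $g=b$, then $b=-y$ and $y''=2y(y'-1)$. If $b$ is affine, then $b(x)=-x$ and $y''=2(xy'-y)$. Both equations are solved by $y(x)=x$, so either would force $w=0$ by uniqueness for ordinary differential equations.

Since the semigroup is self-adjoint and $y$ is an eigenfunction, the processes $y(\X)$ and $r(\X)$ are orthogonal at all lags. Hence $E|F^g_t|^2=E|F^b_t|^2$. By reversibility, $E[(\X_t-\X_0)F^f_t]=0$ for every $f\in C^1_p$. Consequently $E|R^g_t|^2=E|R^b_t|^2=t$.
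\end{proof}

For the estimator we work in $\LL=L^2((0,\infty),e^{-t}dt)$. Write $R^\theta$ for the residual of $b(\cdot,\theta)$, put $u_\theta=b(\cdot,\theta_0)-b(\cdot,\theta)$, and set
\[
\bar Q_T(\theta,t)=\frac1T\int_0^T\big(|\Delta^q_tR^\theta_s|^2-v_q(t)\big)ds,\qquad Q(\theta)=E\bar Q_T(\theta)=\Lambda_qu_\theta+\Pi_qu_\theta .
\]
Then $Q(\theta_0)=0$ and $\nabla_\theta Q(\theta_0)=G$.

\begin{lemm}\label{approx}
Under Assumptions \ref{A2} and \ref{A3}, for $i=0,1,2$ and every $p\ge2$,
\begin{equation}\label{err}
\Big\|\sup_{\theta\in\bar\Theta}\|\nabla_\theta^i(Q_n-\bar Q_{T_n})(\theta)\|_\LL\Big\|_{L^p}\lesssim h_n^H+T_n^{-1}.
\end{equation}
Moreover, $Q_n\to Q$ in $C^2(\bar\Theta;\LL)$ almost surely.
\end{lemm}

\begin{proof}
Let $t\in(t_{j-1},t_j]$ and $s\in[t_k,t_{k+1})$. We pass from $\Delta^q_{t_j}R^n_{t_k}(\theta)$ to $\Delta^q_tR^\theta_s$ in three steps. Errors are measured by the $L^{2p}$ norm of the supremum over $\theta$, using Proposition \ref{stat} and the polynomial bounds.

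Replacing $X$ by $\X$ costs $O(e^{-cs})$. Replacing the Riemann sums by integrals costs $O((1+t)h_n^H)$. Moving the endpoints, each by at most $2h_n$, costs $O(h_n^H)$. Both increments have norm $O(1+t)$. The same bounds hold for their first two derivatives in $\theta$.

Further, $|v_q(t_j)-v_q(t)|\lesssim(1+t)h_n^H$. The indices $k<n$ omitted from $Q_n(\theta,t)$ form a proportion at most $q(t+h_n)/T_n$. Averaging over $s\in[0,T_n]$ gives
\[
\Big\|\sup_\theta|\nabla^i_\theta(Q_n-\bar Q_{T_n})(\theta,t)|\Big\|_{L^p}\lesssim(1+t)^3(h_n^H+T_n^{-1}),
\]
and \eqref{err} follows from Minkowski's inequality.

The bound \eqref{err} decays like a power of $n$ and $p$ is arbitrary. By the Borel--Cantelli lemma, $Q_n-\bar Q_{T_n}\to0$ almost surely. Finally, $\bar Q_T\to Q$ almost surely by Birkhoff's theorem for integrable variables with values in the separable Banach space $C^2(\bar\Theta;\LL)$.
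\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
By Lemma \ref{approx}, almost surely every limit point $\theta$ of $(\theta_n)$ satisfies $Q(\theta)=0$. Apply Proposition \ref{key} with $f_1=f_2=u_\theta$. If $b(\cdot,\theta_0)$ has no affine factor, then $u_\theta$ is constant. Otherwise $m=1$, and by \eqref{lin} the affine function $u_\theta$ has slope $0$ or $-2\lambda$. The second value would make $b(\cdot,\theta)$ increasing, so $u_\theta$ is again constant. For $q=1$ the constant is zero. Thus $u_\theta$ is trivial, and $\theta=\theta_0$ by Assumption \ref{A4}.
\end{proof}

\begin{lemm}\label{quad}
Under the assumptions of Theorem \ref{main}(i), $|\theta-\theta_0|^2\lesssim\|Q(\theta)\|_\LL$ in a neighbourhood of $\theta_0$.
\end{lemm}

\begin{proof}
Otherwise there are $\vartheta_k=\theta_0+\varepsilon_kz^{(k)}$, with $\varepsilon_k\downarrow0$ and unit vectors $z^{(k)}\to z$, such that $\|Q(\vartheta_k)\|_\LL=o(\varepsilon_k^2)$. Put $u_k=u_{\vartheta_k}$ and $f=-\sum_iz_i\partial_{\theta_i}b(\cdot,\theta_0)$. Let $\mathcal E\subset C^1_p$ be the finite-dimensional span of the first and second $\theta$-derivatives of $b$ at $\theta_0$.

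In $L^2$ of the law of $\X_0$, Taylor's formula gives $u_k/\varepsilon_k\to f$ and $\mathrm{dist}(u_k,\mathcal E)=o(\varepsilon_k^2)$. The linear map $\Lambda_q$ and the quadratic map $\Pi_q$ are continuous from this space to $\LL$. Divide the relation $\Lambda_qu_k+\Pi_qu_k=o(\varepsilon_k^2)$ first by $\varepsilon_k$, and then by $\varepsilon_k^2$. We obtain
\[
\Lambda_qf=0,\qquad -\Pi_qf=\lim_{k\to\infty}\varepsilon_k^{-2}\Lambda_qu_k\in\Lambda_q\mathcal E,
\]
where we used that $\Lambda_q\mathcal E$ is closed.

Proposition \ref{key} now applies with $f_1=f$ and some $f_2\in\mathcal E$. If $b(\cdot,\theta_0)$ has no affine factor, then $f$ is constant. Otherwise $m=1$ and $f$ is affine, and its slope is zero by $\Lambda_qf=0$ and the first formula in \eqref{lin}. For $q=1$ we also have $\bar f=0$. So $f$ is trivial, although $z\ne0$. This contradicts the hypothesis.
\end{proof}

\begin{lemm}\label{clt}
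Under the assumptions of Theorem \ref{main}, $\sqrt{T_n}\|Q_n(\theta_0)\|_\LL=O_p(1)$ and
\[
\sqrt{T_n}\langle G,Q_n(\theta_0)\rangle_\LL\xrightarrow{d}N(0,\Sigma).
\]
\end{lemm}

\begin{proof}
The condition on $\alpha$ gives $\sqrt{T_n}h_n^H\to0$. By \eqref{err}, we may replace $Q_n(\theta_0)$ by $\bar Q_T(\theta_0)$ with $T=T_n$. Recall that $R^{\theta_0}=\sigma B$.

Let $r_{t,t'}(s)=E[\Delta^q_tB^1_s\,\Delta^q_{t'}B^1_0]$, where $B^1$ is the first coordinate of $B$. Since $H<q-1/4$, this function is square integrable. By Wick's formula and Plancherel's theorem,
\begin{align*}
T\,E[\bar Q_T(\theta_0,t)\bar Q_T(\theta_0,t')]
&=2|\sigma^\top\sigma|^2\int_{-T}^T\Big(1-\frac{|s|}T\Big)r_{t,t'}(s)^2ds\\
&\uparrow\ \mathcal C(t,t')\qquad(T\to\infty).
\end{align*}
Scaling gives $\mathcal C(t,t)=\mathcal C(1,1)t^{4H+1}$. This proves the first claim and the convergence of the covariance matrix to $\Sigma$.

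Write $\sqrt T\bar Q_T(\theta_0,t)=I_2(A_{T,t})$. As an operator on $\HH$, $\sqrt TA_{T,t}$ has the same nonzero eigenvalues as the covariance operator of $(\sigma\Delta^q_tB_s)_{0\le s\le T}$. Hence
\[
\|A_{T,t}\|_{\rm op}\lesssim T^{-1/2}\int_{-T}^T|r_{t,t}(s)|ds .
\]
The right side is bounded by a multiple of $\mathcal C(t,t)^{1/2}$, and it tends to zero because $r_{t,t}\in L^2(\R)$. For $w\in\LL$, dominated convergence shows that $\int w(t)A_{T,t}e^{-t}dt$ tends to zero in operator norm. Thus $\sqrt T\langle w,\bar Q_T(\theta_0)\rangle_\LL$ has the form $\sum_i\lambda_{i,T}(N_i^2-1)$, with independent standard normal $N_i$, with $\max_i|\lambda_{i,T}|\to0$, and with convergent variance. Lyapunov's theorem and the Cram\'er--Wold device finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $\varepsilon_n=|\theta_n-\theta_0|$, which tends to zero by Theorem \ref{cons}. Expand $Q_n-Q$ about $\theta_0$, and use $\|Q_n(\theta_n)\|_\LL\le\|Q_n(\theta_0)\|_\LL$. This gives
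\[
\|Q(\theta_n)\|_\LL\le2\|Q_n(\theta_0)\|_\LL+\varepsilon_n\|\nabla_\theta Q_n(\theta_0)-G\|_\LL+\varepsilon_n^2\sup_\theta\|\nabla^2_\theta(Q_n-Q)(\theta)\|_\LL .
\]
The first norm on the right is $O_p(T_n^{-1/2})$ by Lemma \ref{clt}. The second is $O_p(T_n^{-\min\{1/2,1-H\}})$ by \eqref{err} and Lemma \ref{var}, applied to $f=\partial_{\theta_i}b(\cdot,\theta_0)$. The supremum tends to zero by Lemma \ref{approx}. Lemma \ref{quad} therefore yields
\[
\varepsilon_n^2\le O_p(T_n^{-1/2})+\varepsilon_nO_p\big(T_n^{-\min\{1/2,1-H\}}\big),
\]
which implies (i).

(ii) Almost surely $\theta_n\in\Theta$ for large $n$, and then $\langle\nabla_\theta Q_n(\theta_n),Q_n(\theta_n)\rangle_\LL=0$. Write
\[
Q_n(\theta_n)=Q_n(\theta_0)+\tilde G_n^\top(\theta_n-\theta_0),\qquad \tilde G_n=\int_0^1\nabla_\theta Q_n\big(\theta_0+r(\theta_n-\theta_0)\big)dr .
\]
By Lemma \ref{approx}, both $\tilde G_n$ and $\nabla_\theta Q_n(\theta_n)$ converge to $G$ in $\LL^d$. With the first claim of Lemma \ref{clt}, we get
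\[
\big(I(\theta_0)+o_p(1)\big)\sqrt{T_n}(\theta_n-\theta_0)=-\sqrt{T_n}\langle G,Q_n(\theta_0)\rangle_\LL+o_p(1).
\]
The second claim of that lemma gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{example}]
The two assumptions are immediate. Suppose that $z^\top I(\theta_0)z=0$, and put $f(x)=z_1x+z_2x^3$. Then $\Lambda_qf=0$, so $\mathrm{Re}\,\hat k_f=0$ by Lemma \ref{unique}. Since $k_f$ is supported on a half-line, it vanishes. That is,
\[
E\Big[f'(\X_0)\exp\Big(\int_{-a}^0b'(\X_s)ds\Big)\Big]=0\qquad\text{for all }a\ge0,
\]
where $b=b(\cdot,\theta_0)$. The value and the derivative at $a=0$ give $Ef'(\X_0)=0$ and $E[f'(\X_0)b'(\X_0)]=0$. But $f'$ is a linear combination of $1$ and $b'$, so $E|f'(\X_0)|^2=0$. Since $\X_0$ has full support, $z=0$.
\end{proof}

\end{document}
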